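# The Exact Trade-off Between Labels, Regret, and Confidence in Label Efficient Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the regret that can be guaranteed with probability 1−δ by a forecaster who chooses among N actions for n rounds and sees only m of the outcomes. Earlier upper bounds are constant multiples of $n\sqrt{\ln(N/\delta)/m}$. We determine the optimal guarantee up to a factor 1+o(1) when N→∞ and m/n→0, with no condition on the relative sizes of m, ln N, and ln(1/δ). The answer is a single-letter relative entropy formula, which takes a square-root form when labels are plentiful. The upper bound holds for all values of the parameters and comes from a new multiplicative update. As a consequence we obtain the optimal error exponent of the problem at every regret level. On the exponential scale, an opponent who reacts to the queries multiplies the optimal failure probability by exactly N, until that probability reaches one.**

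***Index Terms*— label efficient prediction, individual sequences, error exponents, sampling without replacement, on-line learning**

## I. Introduction

In prediction with expert advice, a forecaster repeatedly picks one of $N$ actions and is compared, after $n$ rounds, with the best single action. The label efficient version, which goes back to Helmbold and Panizza [1], lets the forecaster look at no more than $m$ outcomes. The rounds to be inspected must then be chosen at random, and the sample may be misleading. It is therefore natural to ask how much regret has to be tolerated at a given level of confidence.

Cesa-Bianchi, Lugosi, and Stoltz [2] showed that the minimax expected regret is of order $n\sqrt{(\ln N)/m}$. Their high-probability result [2, Theorem 2] bounds the regret, with probability $1-\delta$, by

$$2n\sqrt{\frac{\ln N}{m}}+6n\sqrt{\frac{\ln(4N/\delta)}{m}}\,. \tag{1}$$

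Audibert and Bubeck [3] later tightened the analysis of the exponentially weighted forecaster, obtaining bounds of the same order. Bounds of this type do not identify the optimal high-probability guarantee. They are also void once $m$ is below a constant times $\ln(N/\delta)$, which is the scale that decides how many labels a fixed per-round regret requires.

Here we find the optimal guarantee on all scales. For an explicit function $\Gamma<1$, it is asymptotically

$$n\,\Gamma\Big(\frac{\ln N}{m},\frac{\ln(N/\delta)}{m}\Big)\qquad\text{or}\qquad n\,\Gamma\Big(\frac{\ln N}{m},\frac{\ln(1/\delta)}{m}\Big),$$

according to whether the opponent may or may not react to the forecaster. For $m\gg\ln(N/\delta)$ it follows that the constants $2$ and $6$ in (1) can both be replaced by $1/\sqrt2$, and that the resulting bound is optimal. At a fixed confidence level, the first expression is asymptotic to $n\sqrt{1-N^{-2/m}}$, whatever the size of $m$. The upper bounds are nonasymptotic. The matching lower bounds need $m=o(n)$, together with either $N\to\infty$ or $1\ll\ln(1/\delta)\ll m$. We make no claim of exact optimality outside these ranges.

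Our arguments are related to several lines of work. The update resembles the Prod rule of Cesa-Bianchi, Mansour, and Stoltz [4], in the regret-based form of Gaillard, Stoltz, and van Erven [5], but uses a negative power of the affine factor. Large deviations were used by Vovk [6] to prove optimality of full-information guarantees. Sampling from a stream that reacts to the sampler was studied, up to constant factors, by Ben-Eliezer and Yogev [7] and by Alon et al. [8]. We need an inequality for that model that loses no constant. Products of affine factors are a known tool for testing a bounded mean (see Waudby-Smith and Ramdas [9]), and their duality with relative entropy appears in Honda and Takemura [10]. The lower bounds combine a change of measure of sphere-packing type (see [11]) and the truncated second moment method with an opponent who abandons a good action as soon as the queried labels begin to expose it.

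## II. The model and the minimax regret

Fix $N\ge2$ and $1\le m\le n$. An outcome matters only through the losses it assigns, so we identify it with a vector $\boldsymbol\ell_t=(\ell_{1,t},\dots,\ell_{N,t})\in[0,1]^N$. Our upper bounds thus apply to every loss function with values in $[0,1]$. The game, shown in Figure 1, is the finite-horizon game of [2].

> For each round $t=1,\dots,n$
>
> (1) the environment selects $\boldsymbol\ell_t\in[0,1]^N$ and keeps it hidden;
>
> (2) the forecaster selects $I_t\in\{1,\dots,N\}$ and $Z_t\in\{0,1\}$, subject to $Z_1+\dots+Z_t\le m$;
>
> (3) the forecaster is shown $\boldsymbol\ell_t$ if and only if $Z_t=1$.

Fig. 1. Prediction with $m$ labels.

A *non-oblivious* environment may base $\boldsymbol\ell_t$ on all earlier actions and queries. An *oblivious* one fixes its sequence in advance. Both players may randomize. The regret at time $t$ is

$$R_t=\sum_{\tau\le t}\ell_{I_\tau,\tau}-\min_i\sum_{\tau\le t}\ell_{i,\tau}.$$

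Let $V^{\rm no}=V^{\rm no}(n,m,N,\delta)$ be the infimum of the numbers $v$ for which some forecaster ensures $\mathbb P[R_n>v]\le\delta$ against every non-oblivious environment. Define $V^{\rm ob}\le V^{\rm no}$ in the same way for oblivious environments.

Write $\mathrm{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. For $x,y>0$, call a quadruple $(s,u,q,p)$ *feasible* if $0<s\le1$, $0\le u\le q\le p\le1$, and

$$\mathrm{kl}(q,p)\le x,\qquad \mathrm{kl}(q,u)+\ln(1/s)\le y. \tag{2}$$

Its *value* is $1-s(1-p+u)$. The feasible set is compact, and we define

$$\Gamma(x,y)=\max\big\{1-s(1-p+u):(s,u,q,p)\text{ feasible}\big\}.$$

In the lower bounds, $u$ and $p$ will be the mean losses of a good and of a typical action, and $q$ the mean loss that the good action shows in the sample. In a fraction $1-s$ of the rounds, all missed by the sample, the good action will lose $0$ and a typical one $1$.

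*Theorem 1:* Along any sequence of parameters with $N\to\infty$, $m/n\to0$, and $0<\delta\le1/2$,

$$V^{\rm no}=(1+o(1))\,n\,\Gamma\Big(\frac{\ln N}{m},\frac{\ln(N/\delta)}{m}\Big),\qquad V^{\rm ob}=(1+o(1))\,n\,\Gamma\Big(\frac{\ln N}{m},\frac{\ln(1/\delta)}{m}\Big).$$

The upper bounds are proved in Section III and the lower bounds in Section IV. Both use the following facts, whose proof is in Appendix II.

*Lemma 2:* The function $\Gamma$ is continuous, nondecreasing in $x$, strictly increasing in $y$, and smaller than $1$. Moreover:

(i) Let $(s,u,q,p)$ be feasible for $(x,y)$ with value $r$, and let $0<c\le1$. Then
$$\big(s^c,\ q+c(u-q),\ q,\ q+c(p-q)\big)$$
is feasible for $(cx,cy)$ with value at least $cr$. In particular, $\Gamma(cx,cy)\ge c\,\Gamma(x,y)$.

(ii) $\max\Big\{1-e^{-y},\ \tfrac12\sqrt{1-e^{-2x}}+\tfrac12\sqrt{1-e^{-2y}}\Big\}\le\Gamma(x,y)\le\sqrt{x/2}+\sqrt{y/2}$.

(iii) $\Gamma(x,x)=\sqrt{1-e^{-2x}}$.

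## III. An optimal label efficient forecaster

The forecaster has one parameter $y>0$. Put $x=(\ln N)/m$, let $(s,u,q,p)$ attain $r=\Gamma(x,y)$, and define

$$\alpha=\frac{p(1-p)}{p-q},\quad \beta=\frac{u(1-u)}{q-u},\quad \theta=\frac\beta\alpha,\quad W(z)=\frac{\beta+p-u-z}{s\beta}. \tag{3}$$

Lemma 4 below shows that these quantities are well defined and that $W(z)>0$ for $z<1$. The strategy is described in Figure 2. It queries a uniformly random set of exactly $m$ rounds, so it never exceeds its budget.

> **Parameters:** $\theta$ and $W$ as in (3).
>
> **Initialization:** $w_{i,1}=1$ for all $i$.
>
> For each round $t=1,\dots,n$
>
> (1) draw $I_t$ from the distribution $\pi_{i,t}=w_{i,t}/\sum_jw_{j,t}$;
>
> (2) independently, set $Z_t=1$ with probability $(m-Z_1-\dots-Z_{t-1})/(n-t+1)$;
>
> (3) if $Z_t=0$, keep the weights; otherwise, with $\bar\ell_t=\sum_j\pi_{j,t}\ell_{j,t}$, set
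> $$w_{i,t+1}=w_{i,t}\,W(\bar\ell_t-\ell_{i,t})^{-\theta}\qquad\text{for all }i.$$

Fig. 2. The inverse power forecaster.

Since $\bar\ell_t-\ell_{i,t}\le1-\pi_{i,t}<1$, the weights remain positive and finite. We use the notation $\bar\ell_t$ in unqueried rounds too.

### A. A bound for all values of the parameters

*Theorem 3:* Run the forecaster of Figure 2 with parameter $y>0$, and let $r=\Gamma((\ln N)/m,y)$. Against any environment, and for each action $i$,

$$\mathbb P\Big[\max_{t\le n}\sum_{\tau\le t}(\bar\ell_\tau-\ell_{i,\tau})\ge nr\Big]\le e^{-my}. \tag{4}$$

Consequently, if $\delta_1,\delta_2\in(0,1)$ and $y=\ln(N/\delta_1)/m$, then with probability at least $1-\delta_1-\delta_2$,

$$\max_{t\le n}R_t\le n\,\Gamma\Big(\frac{\ln N}{m},y\Big)+\sqrt{\frac n2\ln\frac1{\delta_2}}\,. \tag{5}$$

Against an oblivious environment, the same bound holds for $R_n$ with $y=\ln(1/\delta_1)/m$.

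The proof rests on two lemmas. The first, proved in Appendix I, controls the total weight.

*Lemma 4:* Let $x,y>0$ and let $(s,u,q,p)$ attain $r=\Gamma(x,y)$.

(a) We have $0<u<q<p<1$, and both constraints in (2) are equalities.

(b) The function $W$ in (3) satisfies $W(r)=1$ and $W(1)\ge0$. For every probability vector $\boldsymbol\pi$ with positive entries and every $\boldsymbol\ell\in[0,1]^N$,
$$\sum_i\pi_i\,W(\boldsymbol\pi\cdot\boldsymbol\ell-\ell_i)^{-\theta}\le e^{-x-\theta y}.$$

(c) If $y\ge x$, then $\ln(1/s)\le y-x$.

For a fixed population the second lemma is Maclaurin's inequality. We need it for a population that reacts to the sample.

*Lemma 5:* Let $0\le m\le n$. Suppose that $\xi_t\ge0$ and $Z_1,\dots,Z_{t-1}\in\{0,1\}$ are measurable with respect to $\mathcal F_t$, where $(\mathcal F_t)$ is a filtration, and that
$$\mathbb P[Z_t=1\mid\mathcal F_t]=\frac{m-Z_1-\dots-Z_{t-1}}{n-t+1}.$$
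Then, for every $C\ge0$,

$$\mathbb E\Big[\mathbb I_{[\xi_1+\dots+\xi_n\le C]}\prod_{t:Z_t=1}\xi_t\Big]\le(C/n)^m.$$

PROOF. The case $m=0$ is trivial, and $m=n$ is the inequality between the geometric and arithmetic means. For $0<m<n$ we use induction on $n$. Condition on $\mathcal F_1$. If $\xi_1>C$, the integrand vanishes. Otherwise let $\mu=(C-\xi_1)/(n-1)$. Apply the induction hypothesis to rounds $2,\dots,n$, separately for $Z_1=1$ and $Z_1=0$. The conditional expectation is then at most

$$\frac mn\,\xi_1\mu^{m-1}+\Big(1-\frac mn\Big)\mu^m=\mu^m+m\mu^{m-1}\,\frac{\xi_1-\mu}{n}\le\Big(\mu+\frac{\xi_1-\mu}{n}\Big)^m=\Big(\frac Cn\Big)^m,$$

by convexity of $z\mapsto z^m$ on $[0,\infty)$. ∎

PROOF OF THEOREM 3. Fix $i$. Let $T$ be the first time the sum in (4) reaches $nr$, with $T=n$ if it never does. Put $z_t=(\bar\ell_t-\ell_{i,t})\mathbb I_{[t\le T]}$, and note that $z_t$ is determined before $Z_t$ is drawn.

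By Lemma 4(b), each query multiplies the total weight by at most $K=e^{-x-\theta y}$. Hence $w_{i,T+1}\le NK^{Z_1+\dots+Z_T}$. The same lemma, applied to a constant loss vector, gives $W(0)^{-\theta}\le K$. As there are exactly $m$ queries,

$$\prod_{t:Z_t=1}W(z_t)^{-\theta}\le NK^m=e^{-\theta my}.$$

Thus $\prod_{t:Z_t=1}W(z_t)\ge e^{my}$ on every play of the game.

On the event in (4) we have $\sum_tz_t\ge nr$. Since $W$ is affine and decreasing, this implies $\sum_tW(z_t)\le nW(r)=n$. Lemma 5, with $\xi_t=W(z_t)$ and $C=n$, now gives (4).

By the maximal Hoeffding-Azuma inequality [12], with probability at least $1-\delta_2$ all the sums $\sum_{\tau\le t}(\ell_{I_\tau,\tau}-\bar\ell_\tau)$ are at most $\sqrt{(n/2)\ln(1/\delta_2)}$. Together with (4) and a union bound over $i$, this proves (5). Against an oblivious environment we condition on the outcome sequence, and use (4) only for an action that is best at time $n$. ∎

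*Remark 3.1:* The update also improves the bound $n\sqrt{2(\ln N)/m}$ of [2, Theorem 1] for all $n,m,N$. As in that theorem, let the $Z_t$ be independent with mean $\varepsilon=m/n$, so that the budget holds in expectation. Take $y=x$ and write $W_{i,t}=W(\bar\ell_t-\ell_{i,t})$. The products $\prod_tW_{i,t}^{Z_t}e^{\varepsilon(1-W_{i,t})}$ are supermartingales, so Jensen's inequality gives

$$\mathbb E\max_i\sum_t\big(Z_t\ln W_{i,t}+\varepsilon(1-W_{i,t})\big)\le\ln N.$$

By Lemma 4(b), $\min_i\sum_tZ_t\ln W_{i,t}\ge\big((x+\theta y)\sum_tZ_t-\ln N\big)/\theta$, and the right-hand side has mean $\ln N$. Since $1-W(z)$ is a positive multiple of $z-r$, Lemma 2(iii) yields, against any environment,

$$\mathbb E R_n\le n\sqrt{1-N^{-2/m}}<n\sqrt{2(\ln N)/m}.$$

### B. The upper bounds in Theorem 1

From now on we write $a=\ln N$ and $b=\ln(1/\delta)\ge\ln2$. We set $d=b$ in the oblivious case and $d=a+b$ in the non-oblivious case, and let $\Gamma^*=\Gamma(a/m,d/m)$.

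Fix $\zeta\in(0,1)$. If $b>m\ln(1/\zeta)$, then $\Gamma^*\ge1-\zeta$ by Lemma 2(ii), and any forecaster has $R_n\le n\le n\Gamma^*/(1-\zeta)$.

Otherwise apply Theorem 3 with $\delta_1=\delta^{1+\zeta}$ and $\delta_2=(1-2^{-\zeta})\delta$, whose sum is at most $\delta$. By Lemma 2(i), the first term in (5) is at most $(1+\zeta)n\Gamma^*$. The second is $O(\sqrt{nb})$, while Lemma 2(ii) gives $\Gamma^*=\Omega(\sqrt{b/m})$, with constants depending only on $\zeta$. The second term is therefore $O(\sqrt{m/n})\,n\Gamma^*$. As $m/n\to0$ and $\zeta$ is arbitrary, the upper bounds follow.

## IV. Matching lower bounds

The next result completes the proof of Theorem 1.

*Theorem 6:* Fix $c\in(0,1)$ and a sequence of parameters as in Theorem 1. In both the oblivious and the non-oblivious case, from some point of the sequence on, there is an environment of that type with losses in $\{0,1\}$ against which every forecaster has $\mathbb P[R_n>c^2n\Gamma^*]>\delta$.

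The proof has three steps. None of its $o(1)$ terms depends on the forecaster.

We may assume that exactly $m$ queries are issued. Indeed, a forecaster can be made to query, and ignore the answer, whenever its remaining budget equals the number of remaining rounds. Those rounds are determined by the earlier queries, so the environment can simulate the modification.

*First step: A common construction.* Let $\zeta=1-c$. Take a maximizer for $\Gamma(a/m,d/m)$, transform it as in Lemma 2(i), and call the result $(s,u,q,p)$. Its value $r$ is at least $c\Gamma^*$. Put

$$X=m\,\mathrm{kl}(q,p),\qquad Y=m\,\mathrm{kl}(q,u),\qquad S=m\ln(1/s).$$

Then $X\le ca$ and $Y+S\le cd$. In the non-oblivious case Lemma 4(c) gives in addition

$$S\le cb,\qquad\text{and hence}\qquad S+\max\{X,Y\}\le cd. \tag{6}$$

By Lemma 2(ii) and $2a\ge1$, we have $r^2\ge c^2(1-e^{-1/m})/4\ge c^2/(8m)$. Thus $nr^2\to\infty$.

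Let $\mathbb B_z$ be the Bernoulli law of mean $z$. For $z\in\{u,p\}$ and $\omega\in\{0,1\}^m$, let

$$\lambda_z(\omega)=\sum_{k=1}^m\ln\frac{\mathbb B_q(\omega_k)}{\mathbb B_z(\omega_k)}.$$

Under $\mathbb B_q^m$,

$$\mathbb E\lambda_p=X,\quad\operatorname{Var}\lambda_p\le2X/\zeta,\qquad\mathbb E\lambda_u=Y,\quad\operatorname{Var}\lambda_u\le2Y/\zeta. \tag{7}$$

To check the variances, note that $\mathbb B_z\ge\zeta\,\mathbb B_q$ by construction. Each summand $\xi$ thus has $e^{-\xi}\ge\zeta$ and $\mathbb Ee^{-\xi}=1$. Taylor's formula gives $\mathbb E\xi=\mathbb E[e^{-\xi}-1+\xi]\ge(\zeta/2)\,\mathbb E\xi^2$.

Both environments maintain a set of *favored* actions. This set is a function of some hidden variables drawn at the start and of the outcomes queried so far. Each round is, independently, *ordinary* with probability $s$.

- In an ordinary round the losses are independent, with law $\mathbb B_u$ for favored actions and $\mathbb B_p$ for the others.
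- In any other round the favored actions lose $0$ and the others lose $1$.

Let $\mathbb P$ be the law of the game. Let $\mathbb P_0$ be this law conditioned on all $m$ queried rounds being ordinary, an event of probability $e^{-S}$.

Collect the queried loss vectors as the columns of an $N\times m$ *table*, with rows $\omega_1,\dots,\omega_N$. Since $Z_t$ is chosen without seeing $\boldsymbol\ell_t$, the law $\mathbb P_0$ can be generated as follows. First draw the hidden variables and the table. Then play the game, answering the $k$-th query with the $k$-th column, and drawing fresh losses by the above rule in unqueried rounds. All actions and queries are functions of the table and of the forecaster's random seed, which is independent of it.

We shall define auxiliary laws $\mathbb Q_1,\dots,\mathbb Q_N$ by changing only the initial draw. Under $\mathbb Q_i$ the rows will be independent. Row $i$ will have law $\mathbb B_q^m$. The other rows will follow the rule for ordinary rounds, and will have a common law $\nu\ge\frac12\mathbb B_p^m$ that does not depend on $i$. Write $\mathbb Q=\frac1N\sum_i\mathbb Q_i$ and $F=\{R_n>cnr\}$. It is enough to prove $\mathbb P[F]>\delta$.

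*Lemma 7:* Uniformly in $t$, we have $\frac1N\sum_i\mathbb Q_i[I_t=i]=o(1)$.

PROOF. By (7) and Chebyshev's inequality, $\mathbb Q_i[\lambda_p(\omega_i)>X+a^{2/3}]\le2a^{-1/3}/\zeta$. Outside this event, the law of the table under $\mathbb Q_i$ has density at most $2e^{X+a^{2/3}}$ with respect to $\nu^N$. When the table has law $\nu^N$, the probabilities of the events $\{I_t=i\}$ sum to one. The average in the statement is therefore at most $2a^{-1/3}/\zeta+2e^{-\zeta a+a^{2/3}}$. ∎

Say that round $t$ is *good for $i$* if, in that round, $i$ is favored and $I_t$ is not.

*Lemma 8:* If $\frac1N\sum_i\mathbb Q_i[t\text{ is not good for }i]=o(1)$ uniformly in $t$, then $\mathbb Q[F]\to1$.

PROOF. Under $\mathbb Q_i$, consider the conditional mean of $\ell_{I_t,t}-\ell_{i,t}$ given the seed, the hidden variables, and the earlier outcomes. In an unqueried round it belongs to $\{-r,0,r\}$, and it equals $r$ if the round is good for $i$. In a queried round it is at least $-(p-u)\ge-r$. Hence

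$$R_n\ge nr-2rT_i+\Delta_i,$$

where $T_i$ counts the rounds that are queried or not good for $i$, and $\Delta_i$ is a sum of martingale differences with variance at most $n$. By assumption, $\frac1N\sum_i\mathbb E_{\mathbb Q_i}T_i\le m+o(n)=o(n)$. Also $\sqrt n=o(nr)$. The inequalities of Markov and Chebyshev finish the proof. ∎

*Second step: The oblivious environment.* The hidden variable is a uniformly distributed action $J$, which is the only favored action throughout the game. Under $\mathbb Q_i$ we set $J=i$, give row $i$ the law $\mathbb B_q^m$, and give the other rows the law $\nu=\mathbb B_p^m$. Lemmas 7 and 8 show that $\mathbb Q[F]\to1$.

We have $d\mathbb Q/d\mathbb P_0=e^{\lambda_u(\omega_J)}$, so $\mathrm{KL}(\mathbb Q,\mathbb P)=S+Y\le cb$. By data processing, $\mathrm{kl}(\mathbb Q[F],\mathbb P[F])\le cb$. Since the binary entropy of $\mathbb Q[F]$ tends to zero,

$$(1-o(1))\ln\frac1{\mathbb P[F]}\le cb+o(1).$$

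As $b\ge\ln2$ and $c<1$, eventually $\mathbb P[F]>e^{-b}=\delta$.

*Third step: The non-oblivious environment.* Put

$$h=d^{2/3},\qquad B=e^{(X-Y)_++h},\qquad\kappa=e^{-h}/B.$$

At the start, each action is secretly *marked* with probability $\kappa$, independently of the others. Let

$$\Lambda_{j,k}=\prod_{k'\le k}\frac{\mathbb B_u(\omega_{j,k'})}{\mathbb B_p(\omega_{j,k'})},\qquad\Lambda_{j,0}=1.$$

After $k$ queries, action $j$ is favored if and only if it is marked and $\max_{k'\le k}\Lambda_{j,k'}\le B$. A marked action thus loses its advantage once the labels carry too much evidence in its favor.

Under $\mathbb P_0$ the $N$ pairs formed by a mark and a row are i.i.d. The law of a row satisfies $\nu\ge(1-\kappa)\mathbb B_p^m$, and eventually $\kappa\le1/2$. Under $\mathbb Q_i$, action $i$ is marked and its row has law $\mathbb B_q^m$, while the other pairs are unchanged. Define

$$G_i=\Big\{i\text{ is marked},\ \max_{k\le m}\Lambda_{i,k}\le B,\ \lambda_u(\omega_i)\le Y+h\Big\}.$$

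Under $\mathbb Q_i$, the process $\ln\Lambda_{i,k}$ is a random walk ending at $\lambda_p(\omega_i)-\lambda_u(\omega_i)$. By (7), its mean never exceeds $(X-Y)_+$, and its final variance is at most $8d/\zeta$. The inequalities of Kolmogorov and Chebyshev give

$$\mathbb Q_i[G_i^c]\le\frac{10d}{\zeta h^2}=o(1). \tag{8}$$

Next we show that the forecaster rarely finds another favored action. Fix $j\ne i$ and $0\le k\le m$. Condition, under $\mathbb Q_i$, on the seed and the first $k$ columns. If $\max_{k'\le k}\Lambda_{j,k'}>B$, then $j$ is not favored after $k$ queries. Otherwise, by independence and Bayes' formula, it is favored with probability

$$\frac{\kappa\Lambda_{j,k}}{\kappa\Lambda_{j,k}+1-\kappa}\le2\kappa B=2e^{-h}.$$

The event that exactly $k$ queries precede round $t$ and $I_t=j$ is determined by the variables we conditioned on. Summing over these disjoint events,

$$\mathbb Q_i[I_t\ne i\text{ and }I_t\text{ is favored in round }t]\le2e^{-h}. \tag{9}$$

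On $G_i$, action $i$ is always favored. Thus (8), (9), and Lemma 7 verify the assumption of Lemma 8, and $\mathbb Q[F]\to1$.

It remains to return to $\mathbb P$. The density $M_i=d\mathbb Q_i/d\mathbb P_0$ depends only on the mark and the row of $i$. Hence $M_1,\dots,M_N$ are independent with mean one under $\mathbb P_0$. On $G_i$,

$$M_i=e^{\lambda_u(\omega_i)}/\kappa\le H,\qquad\text{where }H=e^{\max\{X,Y\}+3h}.$$

The random variable $\psi=\frac1N\sum_iM_i\mathbb I_{G_i}$ therefore satisfies

$$\mathbb E_0\psi^2\le1+\frac HN,\qquad\mathbb E_0[\psi\,\mathbb I_F]=\frac1N\sum_i\mathbb Q_i[F\cap G_i]=1-o(1).$$

By the Cauchy-Schwarz inequality, $\mathbb P_0[F]\ge(1-o(1))/(1+H/N)$. Using $\mathbb P[F]\ge e^{-S}\mathbb P_0[F]$ and then (6), we obtain

$$\frac1{\mathbb P[F]}\le(1+o(1))\big(e^{cb}+e^{cd+3h-a}\big)=\frac{1+o(1)}{\delta}\big(e^{-\zeta b}+e^{-\zeta d+3h}\big)\le\frac{2^{-\zeta}+o(1)}{\delta}.$$

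So eventually $\mathbb P[F]>\delta$, which proves Theorem 6. ∎

## V. Two consequences

### A. The optimal error exponent

Suppose that a per-round regret $r$ is acceptable, and that we wish to exceed it as rarely as possible. Let $P^{\rm ob}$ and $P^{\rm no}$ be the minimax values of $\mathbb P[R_n>nr]$ in the two models.

*Corollary 9:* Fix $r\in(0,1)$. Let $m\to\infty$, $m/n\to0$, and $(\ln N)/m\to\rho\in(0,\infty)$. With $E(r,\rho)=\inf\{y>0:\Gamma(\rho,y)\ge r\}$,

$$-\frac1m\ln P^{\rm ob}\to E(r,\rho),\qquad-\frac1m\ln P^{\rm no}\to\big(E(r,\rho)-\rho\big)_+.$$

PROOF. Take $\delta=e^{-m\gamma}$ for a fixed $\gamma>0$. By Theorem 1 and continuity, $V^{\rm ob}/n\to\Gamma(\rho,\gamma)$. If $\gamma<E(r,\rho)$, this limit is below $r$, so eventually $P^{\rm ob}\le e^{-m\gamma}$. If $\gamma>E(r,\rho)$, the limit exceeds $r$ by strict monotonicity, so eventually $P^{\rm ob}\ge e^{-m\gamma}$. The same argument applies to $V^{\rm no}/n\to\Gamma(\rho,\rho+\gamma)$. ∎

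### B. The case of plentiful labels

When $m\gg\ln(N/\delta)$ the formula simplifies, and the number of actions need not grow.

*Corollary 10:* If $\delta\le1/2$, $N/\delta\to\infty$, $\ln(N/\delta)=o(m)$, and $m=o(n)$, then

$$V^{\rm no}\sim n\,\frac{\sqrt{\ln N}+\sqrt{\ln(N/\delta)}}{\sqrt{2m}},\qquad V^{\rm ob}\sim n\,\frac{\sqrt{\ln N}+\sqrt{\ln(1/\delta)}}{\sqrt{2m}}.$$

PROOF. Passing to subsequences, we may assume that $N\to\infty$ or that $N$ is constant. In the first case, use Theorem 1 and Lemma 2(ii). In the second case $b\to\infty$, and both expressions are asymptotic to $n\sqrt{b/(2m)}$. The upper bound then follows from Lemma 2(ii) and Theorem 3 with $\delta_1=\delta_2=\delta/2$.

For the lower bound, again assume that there are exactly $m$ queries. Fix $c\in(0,1)$ and put $g=c\sqrt{b/(2m)}$, which tends to zero. Draw a uniform sign $\sigma$. Let the $\ell_{1,t}$ be i.i.d. with law $\mathbb B_{1/2-\sigma g}$, and let every other action lose $1-\ell_{1,t}$. Call the law of this game $\mathbb P$. Let $\mathbb Q$ differ from it only in that $\ell_{1,t}$ has law $\mathbb B_{1/2}$ in queried rounds.

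Under $\mathbb Q$ the actions and queries are independent of $\sigma$. So with probability at least $1/2$, the forecaster plays an action of mean loss $1/2+g$ in at least $(n-m)/2$ unqueried rounds. Relative to a best action for $\sigma$, the conditional mean regret is $2g$ in each such round, and zero in all other rounds. Since $\sqrt n=o(ng)$, Chebyshev's inequality gives $\mathbb Q[R_n>cng]\ge1/2-o(1)$.

Under $\mathbb Q$, the variable $\ln(d\mathbb Q/d\mathbb P)$ has mean $(c^2+o(1))b$ and variance $O(b)$. It is thus at most $cb$ with probability $1-o(1)$. Hence $\mathbb P[R_n>cng]\ge(1/2-o(1))e^{-cb}$, which eventually exceeds $\delta$. Let $c\to1$. ∎

## Appendix I. Proof of Lemma 4

*Part (a).* Let $y'=y-\ln(1/s)$. The triple $(u,q,p)$ maximizes $p-u$ subject to $\mathrm{kl}(q,p)\le x$ and $\mathrm{kl}(q,u)\le y'$, and this maximum is positive.

If $q=0$, then $u=0$ and $p=1-e^{-x}$. Since $\mathrm{kl}(h,p+2h)=x+h\ln h+O(h)$, the triple $(h,h,p+2h)$ is feasible and better for small $h>0$. If $q=1$, then $p=1$ and $u=e^{-y'}<1$, and $(u-2h,1-h,1-h)$ is better for the same reason. So $0<q<1$. The function $\mathrm{kl}(q,\cdot)$ is strictly monotone on each side of $q$ and infinite at $0$ and $1$. Hence both constraints are tight and $0<u\le q<p<1$.

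Now keep $q,p$ fixed, and let $s$ vary with $u$ so that the second constraint stays tight. Then $u$ minimizes

$$\varphi(v)=\mathrm{kl}(q,v)+\ln(1-p+v)$$

over the nondegenerate interval $\{v\le q:\mathrm{kl}(q,v)\le y\}$. Since $\varphi'(q)>0$, we have $u<q$, which proves (a).

We record two optimality conditions. First, $\varphi'(u)\ge0$, with equality if $s<1$, because $u$ is then an interior point. This reads

$$\beta\ge1-p+u,\qquad\text{with equality if }s<1. \tag{10}$$

Second, vary $q$ with $s$ fixed and both constraints tight. Write $\operatorname{logit}z=\ln(z/(1-z))$. Implicit differentiation gives $dp/dq=\alpha(\operatorname{logit}p-\operatorname{logit}q)$ and $du/dq=\beta(\operatorname{logit}q-\operatorname{logit}u)$. These are equal at a maximizer, so

$$\operatorname{logit}p-\operatorname{logit}q=\theta\,(\operatorname{logit}q-\operatorname{logit}u). \tag{11}$$

*Part (b).* By (10), $W(1)\ge0$. If $s=1$, then $r=p-u$ and $W(r)=1$. If $s<1$, then (10) gives $W(z)=(1-z)/(1-r)$, and again $W(r)=1$.

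For $0\le z<1$ define

$$f(z)=z\,W(z-1)^{-\theta}+(1-z)\,W(z)^{-\theta}.$$

The map $\ell\mapsto W(z-\ell)^{-\theta}$ is convex on $[0,1]$. Thus the sum in (b) is at most $f(\boldsymbol\pi\cdot\boldsymbol\ell)$ when $\boldsymbol\pi\cdot\boldsymbol\ell<1$. When $\boldsymbol\pi\cdot\boldsymbol\ell=1$, all losses equal $1$ and the sum is $f(0)$. It remains to show that $\max f=f(p)=e^{-x-\theta y}$.

From (3),

$$W(p-1)=\frac{q}{su},\qquad W(p)=\frac{1-q}{s(1-u)}.$$

By (11), the two terms of $f(p)$ are $qf(p)$ and $(1-q)f(p)$. Therefore

$$\ln f(p)=q\ln\frac{p\,W(p-1)^{-\theta}}{q}+(1-q)\ln\frac{(1-p)W(p)^{-\theta}}{1-q}=-x-\theta y,$$

and

$$\frac{f'(p)}{f(p)}=\frac qp-\frac{1-q}{1-p}+\frac{\theta}{s\beta}\Big(\frac q{W(p-1)}+\frac{1-q}{W(p)}\Big)=-\frac1\alpha+\frac\theta\beta=0.$$

To see that this critical point is the maximum, write $W(z)=W(0)(1-\eta z)$ with $\eta=1/(\beta+p-u)\in(0,1]$, and set

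$$U_0=1-\eta z,\quad U_1=1+\eta(1-z),\quad A_0=U_0-\theta\eta(1-z),\quad A_1=U_1+\theta\eta z.$$

On $(0,1)$ the functions $U_0,U_1,A_1$ are positive, and

$$f'=W(0)^{-\theta}\big(A_1U_1^{-\theta-1}-A_0U_0^{-\theta-1}\big).$$

So $f'>0$ wherever $A_0\le0$, and in particular $A_0(p)>0$. As $A_0$ is affine and $A_0(1)\ge0$, the set $\{z\in(0,1):A_0(z)>0\}$ is an interval containing $[p,1)$. On this interval $f'$ has the sign of $D=\ln(A_1/A_0)-(\theta+1)\ln(U_1/U_0)$, and

$$D'=-(\theta+1)\eta^2\,\frac{A_0A_1-(1-\theta)U_0U_1}{A_0A_1U_0U_1}.$$

The numerator is clearly positive if $\theta\ge1$. It is also positive if $\theta<1$, since it equals

$$\theta(1-\eta^2)+\theta(1-\theta)\eta^2z(1-z).$$

Thus $D$ is strictly decreasing and vanishes at $p$. It follows that $f$ increases on $[0,p]$ and decreases on $[p,1)$.

*Part (c).* Only the case $s<1$ needs proof. Then $\eta=1$ by (10), and $0<A_0(p)=(1-\theta)(1-p)$ shows that $\beta<\alpha$. The function

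$$(u',q',p')\mapsto p'-u'-\alpha\,\mathrm{kl}(q',p')-\beta\,\mathrm{kl}(q',u')$$

is concave on $(0,1)^3$. By (3) and (11), its gradient vanishes at $(u,q,p)$, so it is maximal there. Comparing with the point $(1-p,1-q,1-u)$ gives $\alpha x+\beta y'\le\alpha y'+\beta x$. Hence $y'\ge x$, as claimed. ∎

## Appendix II. Proof of Lemma 2

(i) Feasibility follows from the convexity of $\mathrm{kl}(q,\cdot)$. Put $g=p-u$. Using $s^c\le1-c(1-s)$, we get

$$s^c(1-cg)\le\big(1-c(1-s)\big)(1-cg)=1-cr-c(1-c)g(1-s)\le1-cr.$$

Weak monotonicity of $\Gamma$ is clear, and together with (i) it gives continuity. No feasible quadruple has both $p=1$ and $u=0$, so $\Gamma<1$. Increasing $y$ allows a smaller $s$, and hence a strictly larger value.

(ii) For the first lower bound take $u=q=p$ and $s=e^{-y}$. For the second take $s=1$ and $q=1/2$, and use $\mathrm{kl}(\frac12,\frac12\pm g)=-\frac12\ln(1-4g^2)$.

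For the upper bound, write the value of a feasible quadruple as $s(p-q)+g$, where $g_0=q-u<1$ and $g=1-s(1-g_0)\in[g_0,1)$. Pinsker's inequality gives $p-q\le\sqrt{x/2}$ and

$$y\ge2g_0^2+\ln(1-g_0)-\ln(1-g)\ge2g^2.$$

The last step holds because $z\mapsto2z^2+\ln(1-z)$ is nonincreasing on $[0,1)$.

(iii) By Lemma 4(c), a maximizer for $y=x$ has $s=1$. By joint convexity of $\mathrm{kl}$, the average of $(u,q,p)$ and $(1-p,1-q,1-u)$ is feasible, and it has the same value. We may thus take $q=1/2$, and the identity used in (ii) gives the result. ∎
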